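# THE COMPLEXITY OF REGULARIZED STRUCTURED TOTAL LEAST SQUARES PROBLEMS WITH FEW STRUCTURE COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized structured total least squares (RSTLS) problems with a fixed number $p$ of unknown structure components and a regularizer $\|\mathbf{Lx}\|_1$. This class includes $\ell_1$ and anisotropic total variation (TV) deblurring. For every fixed $p$ we give a fully polynomial time approximation scheme for the global optimum, assuming only rational data and a positive optimal value. We then construct one fixed, well-conditioned point spread function (PSF) for which $\ell_1$ and TV deblurring with a single unknown component are NP-hard. With two components, even computing an $\varepsilon$-critical point, with $\varepsilon$ given in binary, is CLS-hard. With one component the latter task takes polynomial time under a rank condition. The hard PSF and its structure matrices are specially designed and have large, but constant, support. The PSF can be taken arbitrarily close to any finitely supported rational PSF whose transfer function has no zeros.

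**Key words.** regularized structured total least squares, total variation deblurring, global optimization, approximation scheme, NP-hardness, CLS-hardness

**AMS subject classifications.** 90C26, 90C60, 68Q17, 49N45

## 1. Introduction

This paper concerns the regularized structured total least squares (RSTLS) problem

$$
\Psi^*:=\inf_{\mathbf x\in\mathbb R^n,\ \mathbf y\in\mathbb R^p}\Big\{\Psi(\mathbf x,\mathbf y):=F(\mathbf x)+\frac1{\sigma_w^2}\|\mathbf A(\mathbf y)\mathbf x-\mathbf b\|^2+\frac1{\sigma_e^2}\|\mathbf y\|^2\Big\},\tag{1}
$$

where $\mathbf A(\mathbf y)=\mathbf A+\sum_{i=1}^py_i\mathbf A_i$ and $F$ is convex. In deblurring, $\mathbf b$ is the observed image, $\mathbf A$ is the nominal blur, and the structure components $y_i$ describe the error in that blur.

Beck, Sabach, and Teboulle [4] introduced the alternating semiproximal method SPA for (1), allowing nonsmooth regularizers such as total variation (TV). They proved that, for semialgebraic $F$, bounded iterates converge to a critical point. Their method exploits the fact that $p$ is small: their experiments have six components and up to $256^2$ pixels. Since (1) is convex once $\mathbf y$ is fixed, two questions arise. Does a small $p$ make the global problem tractable? If not, does it at least allow critical points to be computed at a polynomial cost per digit of accuracy?

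We answer both questions for $F(\mathbf x)=\|\mathbf{Lx}\|_1$ and rational data.

- For every fixed $p$, if $\Psi^*>0$, a point of value at most $(1+\varepsilon)\Psi^*$ can be found in time polynomial in $1/\varepsilon$ and the bit size of the data (Theorem 3). The infimum need not be attained. Noise levels and conditioning enter only through the bit size.
- For $p=1$ the problem is NP-hard, already for $\ell_1$ or TV deblurring with one fixed, well-conditioned point spread function (PSF) (Theorem 11(i)).
- For $p=2$ and the same PSF, computing an $\varepsilon$-critical point, with $\varepsilon$ in binary, is CLS-hard (Theorem 11(ii)). For $p=1$ this takes polynomial time under a rank condition that the hard instances satisfy (Proposition 5).

In the hard instances the blur, the structure, and the regularizer are fixed, and the noise levels depend only on the image size. The observed image alone encodes an arbitrary piecewise linear circuit.

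The lower bounds concern exponentially small tolerances, which for the global problem is unavoidable by Theorem 3. The hard PSFs come arbitrarily close to every rational PSF with a zero-free transfer function, but they have very large support. We make no hardness claim for the $5\times5$ Gaussian used in [4]. The approximation scheme is a complexity result and is not proposed as a practical replacement for SPA.

**Outline of the paper.** Section 2 reviews earlier work and the models of interest. Section 3 contains the two algorithms. Section 4 develops the simulation of circuits by deblurring problems and proves the hardness theorem. An appendix states the standard algorithmic facts that we use.

## 2. Total least squares: Known results and models

**2.1. Motivation.** Unstructured total least squares is solved by a singular value decomposition [10], and its Tikhonov regularization reduces to a one-dimensional search [2]. For periodic deblurring with a quadratic regularizer, the problem splits into scalar problems when every entry of the blur is uncertain [3]. Neither reduction covers TV with a few structure components. The global method of [17] for the $\ell_1$ regularizer branches in the space of $\mathbf x$, and the semidefinite relaxation of [5] is proved exact at low noise. One can also place a grid on $\mathbf y$, but its size depends on the magnitudes of $1/\sigma_w$ and $\|\mathbf x\|$, which may be exponential in the input length.

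The closest complexity results concern quadratic programs. These are NP-hard with one negative eigenvalue [13]. With a fixed number of negative eigenvalues they can be approximated relative to the range of the objective on a polytope [16].

The class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ captures the computation of approximate stationary points of smooth functions on bounded polytopes [7]. Its complete problems are not believed to be solvable in polynomial time. Fearnley, Goldberg, Hollender, and Savani [8] proved that computing a KKT point of a quadratic program is CLS-complete. A recent preprint [18, Theorem 6.1] obtains this with two negative eigenvalues.

These reductions write the instance into the matrices of the program. In our deblurring problems the matrices are convolutions with fixed kernels, there are no constraints, and $\mathbf y$ ranges over all of $\mathbb R^p$. Overcoming these restrictions is the main task of section 4.

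**2.2. Some model examples.**

*Example 1* (penalized RSTLS). The choice $F(\mathbf x)=\|\mathbf{Lx}\|_1$ includes the unregularized problem. It also accommodates an additional Tikhonov term, whose rows can be appended to $\mathbf A$, with zero rows appended to $\mathbf b$ and to the $\mathbf A_i$.

*Example 2* (deblurring). A *PSF* is a finitely supported function $a:\mathbb Z^2\to\mathbb Q$. Its nonzero values are its *taps*, and its Fourier series is its *transfer function*. Given PSFs $a,a^1,\dots,a^p$, let $\mathbf A,\mathbf A_1,\dots,\mathbf A_p$ be the corresponding periodic convolutions on $N\times N$ images, so that $n=N^2$. As in [4], $F$ is a multiple of $\|\mathbf x\|_1$ or of

$$TV_1(\mathbf x)=\sum|x_P-x_{P'}|,$$

where the sum is over the unordered pairs of horizontally or vertically adjacent pixels.

## 3. Problem formulation and the algorithms

**3.1. The problem model.** Throughout this section we make the following assumption.

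*Assumption 1.* The number $p$ is fixed, $F(\mathbf x)=\|\mathbf{Lx}\|_1$, and all data are rational, of total bit size $S$.

Let $V(\mathbf y):=\min_{\mathbf x}\Psi(\mathbf x,\mathbf y)$. For rational $\mathbf y$ this is a convex quadratic program, so it can be solved exactly in polynomial time (Theorem 14). We call $(\mathbf x,\mathbf y)$ *$\varepsilon$-critical* if $\operatorname{dist}(\mathbf 0,\partial\Psi(\mathbf x,\mathbf y))\le\varepsilon$, where $\partial\Psi=\partial_{\mathbf x}\Psi\times\{\nabla_{\mathbf y}\Psi\}$.

In this section we rescale the data and $\mathbf y$ so that $\sigma_w=\sigma_e=1$. For $\rho>0$ put

$$
\mathbf M(\mathbf y)=\begin{pmatrix}\mathbf L/\rho^2\\ \mathbf A(\mathbf y)/\rho\end{pmatrix},\qquad \mathbf c=\begin{pmatrix}\mathbf 0\\ \mathbf b/\rho\end{pmatrix},\qquad \mathbf z=\begin{pmatrix}\mathbf z_1\\ \mathbf z_2\end{pmatrix}=\mathbf M(\mathbf y)\mathbf x-\mathbf c\in\mathbb R^k .
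$$

Then

$$\Psi(\mathbf x,\mathbf y)=\rho^2\big(\|\mathbf z_1\|_1+\|\mathbf z_2\|^2+\|\mathbf y\|^2/\rho^2\big).\tag{2}$$

**3.2. The approximation scheme.** By (2), the minimization over $\mathbf x$ depends only on the affine space through which $\mathbf z$ ranges. We therefore discretize this space instead of $\mathbf y$. The tools are the projector of variable projection [9] and real algebraic geometry in few variables, which was used for other approximation problems in [14].

First select a maximal set of columns of $\mathbf M(\mathbf y)$ that are independent over $\mathbb Q(\mathbf y)$, and set the remaining coordinates of $\mathbf x$ to zero. Minors have degree at most $n$, so such a set can be found by computing ranks on $\{0,\dots,n\}^p$. From now on in this subsection, $\mathbf M$ consists of the selected columns.

The polynomial $d(\mathbf y)=\det(\mathbf M^T\mathbf M)$ is nonzero. On the dense set $\{d>0\}$ the selected columns span the original range. Since $\Psi$ is continuous, $\Psi^*$ is unchanged and equals the infimum over this set. There we define

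$$\boldsymbol\Pi(\mathbf y)=\mathbf I-\mathbf M(\mathbf M^T\mathbf M)^{-1}\mathbf M^T .$$

A vector $\mathbf z$ has the form $\mathbf M(\mathbf y)\mathbf x-\mathbf c$ if and only if $\boldsymbol\Pi(\mathbf y)(\mathbf z+\mathbf c)=\mathbf 0$.

The *features* of $\mathbf y$ are the entries of $\boldsymbol\Pi(\mathbf y)$, the entries of $\boldsymbol\Pi(\mathbf y)\mathbf c$, and $\|\mathbf y\|^2/\rho^2$. Multiplied by $d$, they are polynomials of degree at most $2n+2$. They can be computed by interpolation in polynomial time.

Let $U^*$ be the infimum in (1) with $\|\mathbf{Lx}\|^2$ in place of $\|\mathbf{Lx}\|_1$. Then $U^*=0$ if and only if $\Psi^*=0$, and $\Psi^*\ge\min\{1,U^*\}$. Moreover, $U^*$ is the infimum over $\{d>0\}$ of $\|\boldsymbol\Pi(\mathbf y)\mathbf c\|^2+\|\mathbf y\|^2$ for $\rho=1$. By Theorem 13(ii), we can in polynomial time either detect that $\Psi^*=0$ or find a rational $v_0\in(0,\Psi^*]$.

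> **Algorithm SR (subspace rounding)**
>
> (1) Given $\varepsilon\in(0,1]$, set $\eta=1/\lceil144k^2/\varepsilon\rceil$.
>
> (2) For each integer power $\rho$ of two with $v_0\le\rho^2\le8\|\mathbf b\|^2$:
>
> (2.1) List $d$ and the polynomials $d\cdot(\phi-j\eta)$, for all features $\phi$ and all integers $|j|\le1/\eta$. Discard those that vanish identically.
>
> (2.2) Compute rational points $\mathbf y'$ realizing all realizable strict sign patterns of the list.
>
> (2.3) Minimize $\Psi(\cdot,\mathbf y')$ at each of these points.
>
> (3) Return the best pair found.

**THEOREM 3** (global approximation). *Suppose that Assumption 1 holds and $\Psi^*>0$. Then Algorithm SR runs in time polynomial in $S$ and $1/\varepsilon$, and returns a pair of value at most $(1+\varepsilon)\Psi^*$.*

*Proof.* The running time follows from Theorems 13 and 14. Since $\Psi^*\le\Psi(\mathbf 0,\mathbf 0)=\|\mathbf b\|^2$, one of the scales satisfies $2\Psi^*\le\rho^2<8\Psi^*$. Fix this scale and choose $(\mathbf x,\mathbf y)$ with $\Psi(\mathbf x,\mathbf y)<(1+\varepsilon/2)\Psi^*$. After a small perturbation of $\mathbf y$, no listed polynomial vanishes at $\mathbf y$.

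By (2), $\|\mathbf z\|\le1$. Since $\boldsymbol\Pi(\mathbf y)\mathbf c=-\boldsymbol\Pi(\mathbf y)\mathbf z$, all features of $\mathbf y$ lie in $[-1,1]$. Let $\mathbf y'$ be a computed point with the same sign pattern. Each of its features is within $\eta$ of the corresponding feature of $\mathbf y$.

The vector $\mathbf z'=\mathbf z-\boldsymbol\Pi(\mathbf y')(\mathbf z+\mathbf c)$ equals $\mathbf M(\mathbf y')\mathbf x'-\mathbf c$ for some $\mathbf x'$, and

$$\|\mathbf z'-\mathbf z\|=\|(\boldsymbol\Pi(\mathbf y')-\boldsymbol\Pi(\mathbf y))(\mathbf z+\mathbf c)\|\le k\eta+\sqrt k\,\eta\le2k\eta\le1 .$$

Using (2) again,

$$V(\mathbf y')\le\Psi(\mathbf x,\mathbf y)+\rho^2(2k^{3/2}+6k+1)\eta\le\Psi(\mathbf x,\mathbf y)+72k^2\eta\,\Psi^*\le(1+\varepsilon)\Psi^*.\qquad\square$$

*Remark 4.* For a purely quadratic regularizer we have $\mathbf L=\mathbf 0$ and $\Psi^*=U^*$. Theorem 13(ii) then decides whether $\Psi^*\le v$ in polynomial time. The NP-hardness proved below is thus caused by the nonsmooth regularizer.

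**3.3. Critical points with one structure component.** We return to the matrix with all its columns.

*Assumption 2.* $\ker\mathbf L\cap\ker\mathbf A(\mathbf y)=\{\mathbf 0\}$ for every $\mathbf y$.

This always holds for the $\ell_1$ regularizer. For TV it says that no $\mathbf A(\mathbf y)$ annihilates the constant images. Classical bracketing gives the following result.

**PROPOSITION 5.** *Under Assumptions 1 and 2 with $p=1$, an $\varepsilon$-critical point can be computed in time polynomial in $S$ and $\log(1/\varepsilon)$.*

*Proof.* Start with $y=0$ and $h=h_0:=1+\|\mathbf b\|_1$, so that $V(y)\le V(y\pm h)$. Replace $y$ by the best of the points $y$ and $y\pm h/2$, and then halve $h$. This preserves the inequalities and keeps $|y|\le h_0$. If $\mathbf x$ minimizes $\Psi(\cdot,y)$, then $\mathbf 0\in\partial_{\mathbf x}\Psi(\mathbf x,y)$ and

$$V(y)\le\Psi(\mathbf x,y\pm h)=V(y)\pm h\nabla_y\Psi(\mathbf x,y)+h^2(1+\|\mathbf A_1\mathbf x\|^2).$$

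Hence $|\nabla_y\Psi(\mathbf x,y)|\le h(1+\|\mathbf A_1\mathbf x\|^2)$.

It remains to bound $\mathbf x$. Take $\rho=1$. By Assumption 2 and Theorem 13(ii), $\det(\mathbf M^T\mathbf M)\ge2^{-\operatorname{poly}(S)}$ on $[-h_0,h_0]$. Since $\|\mathbf M\|\le2^{\operatorname{poly}(S)}$ there, the least singular value of $\mathbf M$ is at least $2^{-\operatorname{poly}(S)}$. Comparison with $\mathbf x=\mathbf 0$ gives $\|\mathbf{Mx}\|\le\|\mathbf b\|^2+2\|\mathbf b\|$. Thus $\|\mathbf x\|\le2^{\operatorname{poly}(S)}$, and $\operatorname{poly}(S)+\log_2(1/\varepsilon)$ halvings suffice. $\square$

## 4. The simulation framework and hardness results

From now on $p\in\{1,2\}$, and $v_+=\max\{v,0\}$.

**4.1. Methodology: Piecewise linear circuits.** Let $\operatorname{clip}(v)=v_+-(v-1)_+$.

**DEFINITION 6.** *A circuit with inputs $\mathbf w=(w_1,\dots,w_p)$ is a finite sequence of operations*

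$$w_k=\operatorname{clip}(v_k),\qquad v_k=\lambda_kw_{i(k)}+\lambda'_kw_{j(k)}+\lambda''_k\qquad(k>p),$$

*with $i(k),j(k)<k$ and rational coefficients. Its last value is denoted by $f(\mathbf w)$, and $f^*=\min_{[0,1]^p}f$. Adding $\pi_k$ to each $\lambda''_k$ gives a function $f^\pi$.*

*A point $\mathbf w\in[0,1]^p$ is a $\mu$-KKT point if some vector*

$$\mathbf d\in\operatorname{conv}\{\nabla f^\pi(\mathbf w):\ \|\pi\|_\infty\le\mu,\ f^\pi\text{ is differentiable at }\mathbf w\}$$

*satisfies $d_i\le\mu$ whenever $w_i>0$, and $d_i\ge-\mu$ whenever $w_i<1$.*

**THEOREM 7** (see [8]). *Given a circuit with two inputs and a rational $\mu>0$ in binary, computing a $\mu$-KKT point is CLS-hard.*

We use one tolerance for both the perturbation and the KKT conditions. Decreasing either tolerance only shrinks the solution set, so we may assume $\mu\le1/8$.

The simulation has three stages. We encode a circuit in the linear term of a quadratic program with a fixed, translation invariant matrix. We realize this matrix by a PSF. Finally, we choose an observed image that forces (1) to solve the quadratic program.

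**4.2. A translation invariant quadratic program.** The gate energy and the backpropagation argument below are adapted from [8]. There the weights decrease with depth and the couplings depend on the circuit. Here both are the same throughout the plane.

Fix a rational $0<\theta\le10^{-3}$. A *cell* is a point $(k,j)\in\mathbb Z^2$, and $k$ is its *layer*. Each cell contains six *gates*, two of which *read* each of the cells $(k-1,j-1)$, $(k-1,j)$, and $(k-1,j+1)$. Thus each cell is also read by six gates.

A gate $g$ has a bias $\alpha_g$ and two variables $\xi_g^+,\xi_g^-\ge0$. The *output* $\zeta_c$ of a cell $c$ is the sum of its twelve variables. A gate reading $c$ has *input* $u_g=\theta\zeta_c+\alpha_g$. Only finitely many variables are *present*; the others are fixed at zero. Only finitely many biases are nonzero. Define

$$E=\sum_{\text{all gates }g}\big[(\xi_g^+-\xi_g^--u_g)^2+2\xi_g^+\xi_g^-\big]\ \ge0 .\tag{3}$$

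The quadratic part of $E$ is $\boldsymbol\xi^T\mathbf H\boldsymbol\xi$, where the nonzero entries of the symmetric matrix $\mathbf H$ are:

- $1+6\theta^2$ on the diagonal;
- $6\theta^2$ between distinct variables of one cell;
- $\mp\theta$ between $\xi_g^\pm$ and each variable of the cell read by $g$.

These entries do not depend on the biases or on which variables are present. Row sums give $\|\mathbf H-\mathbf I\|\le25\theta$.

**LEMMA 8.** *Given a circuit and a rational $\mu\in(0,1/8]$, one can compute in polynomial time a set of present variables, a rational vector $\mathbf l$, and rationals $c_0$ and $\delta_0\in(0,1]$ as follows. The variables lie in the cells $0\le k,j\le D$, with $D$ polynomially bounded, and include $2p$ variables $\xi_{i,\pm}$ in layer $0$. The $C^1$ function*

$$Q(\mathbf t)=\min_{\boldsymbol\xi\ge\mathbf 0}\Big\{\boldsymbol\xi^T\mathbf H\boldsymbol\xi-2\langle\mathbf l,\boldsymbol\xi\rangle-2\sum_{i=1}^pt_i(\xi_{i,+}-\xi_{i,-})\Big\}+2\|\mathbf t\|^2+c_0\tag{4}$$

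*has these properties:*

(a) *$Q(\mathbf t)\le\delta_0f^*$ for some $\mathbf t\in[-1,1]^p$.*

(b) *$\langle\nabla Q(\mathbf t),\mathbf t\rangle\ge\|\mathbf t\|^2$ whenever $\|\mathbf t\|\ge4$.*

(c) *If $\|\nabla Q(\mathbf t)\|\le\mu\delta_0/2$, then $Q(\mathbf t)\ge\delta_0(f^*-\mu)$. If this $\mathbf t$ is rational, a $\mu$-KKT point can be computed from it in polynomial time.*

*Proof. Step 1. Programming the biases.* Consider a line of registers. In one step, each register is replaced by a constant plus three terms, one for itself and one for each neighbor. The term for a register with value $v$ is one of $v$, $-v$, $0$, and $v_+$.

Start with the values $1\pm t_i$ in $2p$ interior registers and zeros elsewhere, where $\mathbf t\in[-1,1]^p$. Put $w_i=(1+t_i)/2$. The values $1-t_i$ are discarded in the first step.

The allowed steps can copy, exchange neighbors, add, and double. They can therefore evaluate the circuit with polynomially many steps and registers. Specifically, store $m_kw_k$, where $m_k=2$ for the inputs, and otherwise $m_k$ is $m_{k-1}$ times the denominators of $\lambda_k$ and $\lambda_k'$. Then $m_kv_k$ is a constant plus an integer combination of stored values, which is formed by doubling and adding, and

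$$m_kw_k=(m_kv_k)_+-(m_kv_k-m_k)_+ .$$

These are the only uses of the positive part. All register values are bounded in modulus by $B-1$, for a computable $B$ of polynomial bit size.

Lay out the steps in layers $1,\dots,D$ and the registers in columns $0,\dots,D$, with all these variables present. Cells in layer $D$ and in columns $0$ and $D$ are *border cells*, and they use only the term $0$. The result is held in an interior cell, called *out*, of layer $D-1$. In layer $0$, the cell for $1\pm t_i$ has one present variable $\xi_{i,\pm}$. It is the variable $\xi_g^+$ of an *input gate* with bias $1\pm t_i$.

In the *forward evaluation* we set $\xi_g^\pm=(\pm u_g)_+$, so that $\zeta_c=\sum_{g\in c}|u_g|$. We arrange inductively that the output of a cell in layer $k$ is $(2\theta)^k$ times its register value, plus a known constant. If two gates in layer $k$ read a register with value $v$, their biases can be chosen to make their inputs $\frac12(2\theta)^k(v+c_1)$ and $\frac12(2\theta)^k(v+c_2)$. For

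$$(c_1,c_2)=(B,B),\quad(-B,-B),\quad(B,-B),\quad(0,B),$$

the quantity $\frac12(|v+c_1|+|v+c_2|)$ equals, up to a constant, $v$, $-v$, $0$, and $v_+$, respectively. This completes the induction. In particular,

$$\zeta_{\rm out}=\nu f(\mathbf w)+\zeta^0$$

with known $\zeta^0$ and $\nu>0$. Adding copying steps ensures $\nu\le1$.

A gate with no present variables reads either an empty cell or a border cell. Its forward input is therefore constant, and we choose its bias to make that input zero. The forward evaluation now has $E=0$.

Choose a rational $0<\delta\le\mu\nu/35$ of polynomial bit size such that $\eta:=3\delta\theta^{-D}$ satisfies

$$2\eta(1+|\lambda_k|+|\lambda'_k|)\le\mu\quad\text{for all }k.\tag{5}$$

Put $\delta_0=\nu\delta$ and

$$Q(\mathbf t)=\min_{\boldsymbol\xi\ge\mathbf 0}\{E+\delta(\zeta_{\rm out}-\zeta^0)\},\qquad\mathbf t\in\mathbb R^p.$$

This has the form (4). It is $C^1$ because $\mathbf H$ is positive definite. The forward evaluation at a minimizer of $f$ proves (a).

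*Step 2. Optimality conditions.* Let $\boldsymbol\xi$ be the minimizer at $\mathbf t$. Put

$$\rho_g=u_g-\xi_g^++\xi_g^-,\qquad G_c=\theta\sum_{g\text{ reads }c}\rho_g+\frac\delta2\,\mathbb 1_{\{c=\rm out\}} .$$

For a present variable in cell $c$, optimality reads

$$\xi_g^\pm=(\pm u_g-G_c)_+ .\tag{6}$$

Write $G_{i,\pm}$ for the value of $G_c$ at the cell of $\xi_{i,\pm}$. Differentiating the terms of the input gates gives

$$\tfrac12\partial_iQ(\mathbf t)=\min\{1+t_i,G_{i,+}\}-\min\{1-t_i,G_{i,-}\}.\tag{7}$$

Let $\bar{\mathbf t}$ be the projection of $\mathbf t$ onto $[-1,1]^p$, and let $r=\|\mathbf t-\bar{\mathbf t}\|$. Bars will denote the forward evaluation at $\bar{\mathbf t}$, which is the minimizer for $\bar{\mathbf t}$ and $\delta=0$. Strong convexity gives

$$\|\boldsymbol\xi-\bar{\boldsymbol\xi}\|\le\frac{\sqrt2\,r+\sqrt3\,\delta}{1-25\theta}\le2(r+\delta).$$

Since $\bar\rho_g=0$, it follows for all gates other than input gates, and for all cells, that

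$$|u_g-\bar u_g|\le7\theta(r+\delta),\qquad|\rho_g|\le3(r+\delta),\qquad|G_c|\le18\theta r+\delta .\tag{8}$$

When $G_{i,\pm}=0$, the right-hand side of (7) equals $t_i-\bar t_i$. Therefore

$$\|\tfrac12\nabla Q(\mathbf t)-(\mathbf t-\bar{\mathbf t})\|\le r/8+3\delta .\tag{9}$$

As $r\le\|\mathbf t\|$ and $\|\bar{\mathbf t}\|+3\delta\le3/2$, we obtain $\frac12\langle\nabla Q,\mathbf t\rangle\ge\frac78\|\mathbf t\|^2-\frac32\|\mathbf t\|$. This proves (b).

Now assume the hypothesis of (c). Then (9) gives $r\le4\delta$, so $\|\boldsymbol\xi-\bar{\boldsymbol\xi}\|\le10\delta$ and

$$Q(\mathbf t)\ge\delta(\zeta_{\rm out}-\zeta^0)\ge\delta_0f(\bar{\mathbf w})-35\delta^2\ge\delta_0(f^*-\mu).$$

*Step 3. Recovering a KKT point.* Let $g$ be a gate in cell $c$ with both variables present. By (6), $\rho_g=\vartheta_gG_c$ for some $\vartheta_g\in[-1,1]$, and we can take $\vartheta_g=\operatorname{sign}u_g$ if $|u_g|>|G_c|$. By (8), $|u_g-\bar u_g|\le\delta$ and $|G_c|\le2\delta$. Thus $\vartheta_g=\operatorname{sign}\bar u_g$ whenever $|\bar u_g|>3\delta$.

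This applies to every gate programmed with $\pm B$, because there $|\bar u_g|\ge\theta^D$. In particular, the two gates of a term $0$ make opposite contributions to $G$ at the cell they read. Hence border cells contribute nothing to earlier layers, and $G_{i,-}=0$.

For the input and interior cells, the definition of $G_c$ is now the chain rule for $\frac\delta2\zeta_{\rm out}$, with slope $\vartheta_g$ assigned to $|u_g|$. Each clip in the circuit thereby receives a slope in $[0,1]$, since at most one of its two positive parts is within $\eta$ of its kink. This is the true slope unless $\bar v_k$ is within $\eta$ of $\{0,1\}$, in which case we call $k$ *ambiguous*. Let $\mathbf d$ be the gradient of the circuit computed by the chain rule with these slopes. Since the input registers hold $2w_i$, we have $G_{i,+}=\delta_0d_i/4$.

Set $w_i=0$ if $1+t_i\le\mu\delta_0/4$, and $w_i=\bar w_i$ otherwise. Then $|w_i-\bar w_i|\le\eta$. By (7),

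$$\big|\min\{1+t_i,\delta_0d_i/4\}-\min\{1-t_i,0\}\big|\le\mu\delta_0/4 .$$

If $w_i>0$, this forces $d_i\le\mu$. If $w_i<1$, it forces $d_i\ge-\mu$.

Finally, $\mathbf d$ is affine in each slope separately. It is therefore a convex combination of the vectors obtained by setting the ambiguous slopes to $0$ or $1$. For any such setting, choose $v'_k\notin\{0,1\}$ within $2\eta$ of $\bar v_k$ at which clip has the prescribed slope. Define $\pi_k$ successively so that the perturbed circuit at $\mathbf w$ has arguments $v_k'$. All its values are within $2\eta$ of the barred ones, so $\|\pi\|_\infty\le\mu$ by (5). The function $f^\pi$ is affine near $\mathbf w$, with the prescribed gradient. Thus $\mathbf w$ is a $\mu$-KKT point. $\square$

**4.3. The point spread function.** Nonnegative taps cannot produce the negative entries of $\mathbf H$ directly. We use the double cover of Gremban [11]. A *spike* is a pair $(v,\omega)$ consisting of a variable $v$ and a *polarity* $\omega=\pm1$. Define

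$$\widehat H_{(v,\omega),(v',\omega')}=(\omega\omega'H_{vv'})_+ .$$

If $z_{(v,\omega)}=\omega\xi_v$, then $\mathbf z^T\widehat{\mathbf H}\mathbf z=2\boldsymbol\xi^T\mathbf H\boldsymbol\xi$.

For an integer $\ell$, let $\mathbf S$ be the cyclic shift of an image by $\ell$ rows. Set

$$\mathbf K_i=\mathbf S^i-\mathbf S^{-i},\qquad\mathbf A_i=\mathbf A\mathbf K_i,\qquad\mathbf K=\sum_{i=1}^py_i\mathbf K_i .\tag{10}$$

Then $\mathbf A(\mathbf y)=\mathbf A(\mathbf I+\mathbf K)$. Since $\mathbf K$ is skew-symmetric, $\|\mathbf A(\mathbf y)^{-1}\|\le\|\mathbf A^{-1}\|$ for all $\mathbf y$ whenever $\mathbf A$ is invertible.

**LEMMA 9.** *Let $a^0$ be a PSF with a zero-free transfer function, and let $\epsilon_0>0$. There exist a PSF $a\ge a^0$ with a zero-free transfer function and $\|a-a^0\|_1\le\epsilon_0$, rationals $\kappa>0$ and $\theta\in(0,10^{-3}]$, an integer $\ell\ge6$, and a placement of the spikes at pixels, with the following properties.*

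*The spikes of cell $(k,j)$ lie in row $5\ell k$, between columns $5\ell j$ and $5\ell j+\ell$, at mutual distance at least $6$. The taps of $a$ span at most $12\ell$ columns. Moreover, if $N\ge5\ell(D+20)$ is a multiple of $5\ell$, then:*

(a) *for $\mathbf z$ supported on the spikes of the cells $0\le k,j\le D$,*

$$\|\mathbf A(\mathbf y)\mathbf z\|^2=\kappa(1+2\|\mathbf y\|^2)\,\mathbf z^T\widehat{\mathbf H}\mathbf z;$$

(b) *for $\mathbf z$ supported in one column, on rows divisible by $\ell$, we have $\|\mathbf{Az}\|^2=\|a\|^2\|\mathbf z\|^2$.*

*Proof.* Translating a PSF does not affect these properties. We may therefore assume that $a^0$ is supported in $\{0,\dots,q-1\}^2$, with $q\ge3$.

Label each spike by the parity of its layer, the position of its variable within the cell, and its polarity. Number these labels $1,\dots,48$. Take $\ell>q2^{48}$, and place the spike of cell $(k,j)$ with label $m$ at

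$$(5\ell k,\ 5\ell j+q2^m).$$

The differences $2^m-2^{m'}$ with $m\ne m'$ are distinct. Hence the displacement between two spikes with different labels determines both labels and the displacement of their cells, and so determines their entry of $\widehat{\mathbf H}$. Distinct spikes with equal labels have entry zero, and they are the only pairs whose displacement lies in $5\ell\mathbb Z^2$.

Consequently, the entries of $\widehat{\mathbf H}$ are given by an even function $\Gamma\ge0$ of the displacement. Let $\pm\Delta_1,\dots,\pm\Delta_J$ be the nonzero points of its support. Each $\Delta_i$ has row coordinate $0$ or $\pm5\ell$, and a nonzero column coordinate of modulus less than $6\ell$. The number $J$ does not depend on $\ell$, so we may also require $\ell\ge(J+5)q$.

For a small rational $\tau>0$, put $\theta=\tau^2$ and $\kappa=\|a^0\|^2+\tau$. For $i=1,\dots,J$, add to $a^0$ a pair of taps: the value $\tau$ at $(iq,0)$, and the value $\kappa\Gamma(\Delta_i)/\tau$ at $(iq,0)+\Delta_i$. These taps are $O(\tau)$.

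The squared norm of the resulting PSF falls short of $\kappa(1+6\theta^2)$ by the positive rational $\tau+O(\tau^2)$. By Lagrange's theorem, this is the sum of the squares of four nonnegative rationals. Add them as single taps at $((J+i)q,0)$, $i=1,\dots,4$. This defines $a$, with $\|a\|^2=\kappa\Gamma(0)$ and $\|a-a^0\|_1=O(\sqrt\tau)$. For small $\tau$, the transfer function has no zeros and the required bounds hold.

The pieces of $a$, namely $a^0$, the $J$ pairs, and the four single taps, occupy disjoint sets of row residues modulo $5\ell$. All these residues lie in $[0,\ell)$. For $\mathbf z$ as in (a), the convolutions of $\mathbf z$ with the pieces therefore have disjoint supports. The copies of $a^0$ at different spikes are disjoint as well. Thus

$$\|\mathbf{Az}\|^2=\|a\|^2\|\mathbf z\|^2+2\kappa\sum_{i=1}^J\Gamma(\Delta_i)\sum_Pz_Pz_{P+\Delta_i}=\kappa\,\mathbf z^T\widehat{\mathbf H}\mathbf z .$$

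The bound on $N$ excludes coincidences caused by periodicity. The five images $\mathbf S^i\mathbf{Az}$, $|i|\le2$, also have disjoint supports, which proves (a).

For (b), taps in different pieces have different row residues modulo $\ell$. The two taps of a pair lie in different columns, and $a^0$ has fewer than $\ell$ rows. So the copies of $a$ at distinct pixels of the support of $\mathbf z$ do not overlap. $\square$

**4.4. The observed image.** Fix the objects of Lemma 9 and the structure matrices (10). Consider Example 2 with

$$F=\|\cdot\|_1\quad\text{or}\quad F=\tfrac14TV_1,\qquad\sigma_w=1,\qquad\sigma_e=n^{-5}.\tag{11}$$

**PROPOSITION 10** (simulation). *Given a circuit with $p\le2$ inputs and a rational $\mu\in(0,1/8]$, one can compute in polynomial time a rational $N\times N$ image $\mathbf b$ and rationals $c$, $C>0$, and $\varepsilon>0$ such that*

(i) *$|\Psi^*-c-Cf^*|\le2\mu C$;*

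(ii) *every rational $\varepsilon$-critical point of $\Psi$ yields, in polynomial time, a $\mu$-KKT point of the circuit.*

*Proof.* Apply Lemma 8, and take a polynomially bounded $N$ as in Lemma 9. The constants in $O(\cdot)$ depend only on the objects fixed in Lemma 9. In particular, $\|\mathbf A\|$ and $\|\mathbf A^{-1}\|$ are $O(1)$. We take $N$ larger than a suitable such constant. Pixels are indexed by $\{-2,\dots,N-3\}^2$.

*Step 1. The data.* The *ladder* is the set of pixels in column $5\ell(D+5)$ whose rows are divisible by $\ell$. Its purpose is to exclude critical points with large $\mathbf y$. Let $\mathbf u$ be its indicator, let $o$ be one of its pixels, and let $\mathbf e$ be the unit image at $o$. The matrix $\mathbf K$ annihilates $\mathbf u$, and maps images supported on the ladder to such images with zero sum.

Put $\mathbf T=\mathbf K^T\mathbf K$ and $\mathbf k=(\mathbf I+\mathbf K)^{-1}\mathbf e$. Skew symmetry gives

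$$\psi(\mathbf y):=k_o=\|\mathbf k\|^2=\langle\mathbf e,(\mathbf I+\mathbf T)^{-1}\mathbf e\rangle,\qquad\langle\mathbf e,\mathbf{Te}\rangle=2\|\mathbf y\|^2 .\tag{12}$$

The image $\mathbf k$ is supported on the ladder and has sum $1$. Its entries other than $k_o$ have modulus at most $\sqrt{\psi-\psi^2}\le1/2$.

The *sites* are the spikes of the present variables and the pixels of the ladder. All other pixels form the *background*, which is connected. Each site $P$ has a sign $\omega_P$. For a spike it is the polarity; it is $+1$ at $o$ and $-1$ on the rest of the ladder.

Let $\chi_P(\mathbf x)=x_P$ in the $\ell_1$ case. In the TV case, let $\chi_P(\mathbf x)$ be $x_P$ minus the mean of its four neighbors. Define $\mathbf h_0$ by

$$\langle\mathbf h_0,\mathbf x\rangle=\sum_{\text{sites }P}\omega_P\chi_P(\mathbf x)+\frac18\sum_{i,\pm}\ \sum_{P\text{ a spike of }\xi_{i,\pm}}\pm\,\omega_P\big(x_{P+(i\ell,0)}-x_{P+(i\ell,1)}\big).$$

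Let $\mathcal C$ be the cone of images that vanish on the background, satisfy $\omega_Px_P\ge0$ at the spikes, and are arbitrary on the ladder. In the TV case, add the line of constant images to this cone. We claim that

$$\Phi(\mathbf x):=F(\mathbf x)-\langle\mathbf h_0,\mathbf x\rangle\ge\frac{\operatorname{dist}(\mathbf x,\mathcal C)}{10\sqrt n}.\tag{13}$$

For TV, $\Phi$ is a sum of nonnegative edge terms. A background edge contributes at least one eighth of the modulus of its difference. Hence any two background values differ by at most $8\Phi(\mathbf x)$. An edge from a site $P$ to a neighbor $P'$ gives $\omega_P(x_P-x_{P'})\ge-2\Phi(\mathbf x)$. So $\mathbf x$ is within $10\Phi(\mathbf x)$ of $\mathcal C$ in the maximum norm. For $\ell_1$, the claim follows pixel by pixel.

Take an integer $\Lambda\ge1+\|\mathbf l\|$ of polynomial bit size, and set

$$s=n^{-6}\mu\delta_0/\Lambda,\qquad\mathbf t=\mathbf y/(16\kappa s).$$

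Define $\beta$ and $\beta'$ by

$$n^{10}=2\beta'+\frac1{64\kappa},\qquad\beta'=6\beta+\frac1{\|a\|^2}.\tag{14}$$

Thus $n^{10}/13\le\beta\le n^{10}/12$. Let $\mathbf h_1$ equal $2\kappa s\omega l_v$ at each spike $(v,\omega)$ of a present variable, and zero elsewhere. Finally, put

$$\mathbf h=\mathbf h_0+\mathbf h_1,\qquad\mathbf x_0=\beta(3\mathbf e-2\mathbf u),\qquad\mathbf b=\mathbf A\mathbf x_0+\tfrac12\mathbf A^{-T}\mathbf h .$$

These data can be computed in polynomial time, and $\|\mathbf h\|=O(\sqrt n)$.

We use the change of variables

$$\mathbf x=\bar{\mathbf x}+\mathbf z,\qquad\bar{\mathbf x}=(\mathbf I+\mathbf K)^{-1}\mathbf x_0=\beta(3\mathbf k-2\mathbf u).$$

On the ladder, except at $o$, the entries of $\bar{\mathbf x}$ are at most $-\beta/2$. Also, $\mathbf h_0$ agrees with $2\mathbf e-\mathbf u$ on the ladder. Expanding the square gives

$$\Psi=c_1+n^{10}\|\mathbf y\|^2+6\beta(\psi-1)+\Phi(\mathbf x)+\varphi(\mathbf z),\tag{15}$$

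where $c_1=\frac14\|\mathbf A^{-T}\mathbf h\|^2+\langle\mathbf h_0,\mathbf x_0\rangle$ and

$$\varphi(\mathbf z)=\|\mathbf A(\mathbf y)\mathbf z\|^2-\langle\mathbf h_1+\mathbf K^T\mathbf h,\mathbf z\rangle .$$

*Step 2. Excluding $\|\mathbf y\|\ge n^{-2}$.* Let $\hat{\mathbf x}=\bar{\mathbf x}+\hat{\mathbf z}$ be the unique minimizer of $\Psi(\cdot,\mathbf y)$. Then

$$\mathbf v:=-2\mathbf A(\mathbf y)^T(\mathbf A(\mathbf y)\hat{\mathbf x}-\mathbf b)\in\partial F(\hat{\mathbf x}),\qquad\|\mathbf v\|_\infty\le1 .$$

The residual equals $\mathbf A(\mathbf y)\hat{\mathbf z}-\frac12\mathbf A^{-T}\mathbf h$. Hence, uniformly in $\mathbf y$,

$$\|\mathbf A(\mathbf y)\hat{\mathbf x}-\mathbf b\|=O(\sqrt n),\qquad\|\hat{\mathbf z}\|=O(\sqrt n),\qquad\|\hat{\mathbf x}\|=O(n^{11}).\tag{16}$$

By Danskin's theorem, $V$ is $C^1$ and $\nabla V(\mathbf y)=\nabla_{\mathbf y}\Psi(\hat{\mathbf x},\mathbf y)$. Since $\|(\mathbf I+\mathbf K)^{-1}\mathbf K\|\le1$,

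$$
\begin{aligned}
\langle\nabla V,\mathbf y\rangle&=2n^{10}\|\mathbf y\|^2-\langle\mathbf v,(\mathbf I+\mathbf K)^{-1}\mathbf K\hat{\mathbf x}\rangle\\
&=2n^{10}\|\mathbf y\|^2-3\beta\langle\mathbf v,\mathbf K(\mathbf I+\mathbf K)^{-2}\mathbf e\rangle+O(n).
\end{aligned}
$$

At a ladder pixel $P\ne o$, (16) shows that $\hat x_P$ is negative and smaller than its four neighbors. Therefore $v_P=-1$. The image $\mathbf K(\mathbf I+\mathbf K)^{-2}\mathbf e$ is supported on the ladder and has zero sum. The symmetric part of $\mathbf K(\mathbf I+\mathbf K)^{-2}$ is $2\mathbf T(\mathbf I+\mathbf T)^{-2}$. Consequently,

$$
\begin{aligned}
\langle\mathbf v,\mathbf K(\mathbf I+\mathbf K)^{-2}\mathbf e\rangle&=2(1+v_o)\langle\mathbf e,\mathbf T(\mathbf I+\mathbf T)^{-2}\mathbf e\rangle\\
&\le4\langle\mathbf e,\mathbf T(\mathbf I+\mathbf T)^{-1}\mathbf e\rangle\le\frac{8\|\mathbf y\|^2}{1+2\|\mathbf y\|^2},
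\end{aligned}
$$

where the last step uses Jensen's inequality and (12). Since $n^{10}\ge12\beta$, we obtain

$$\|\nabla V(\mathbf y)\|\ge\frac{48\beta\|\mathbf y\|^3}{1+2\|\mathbf y\|^2}-\frac{O(n)}{\|\mathbf y\|}\ge n^4-O(n^3)\ge1\qquad\text{if }\|\mathbf y\|\ge n^{-2}.\tag{17}$$

*Step 3. An exact formula for $\|\mathbf y\|\le n^{-2}$.* We minimize $\varphi$ over $\mathcal C$, at first without the constant images. Under $\mathbf A(\mathbf y)$, the spikes and the ladder are mapped into disjoint sets of columns. The problem therefore splits into two parts.

By Lemma 9(b), the ladder part is

$$\|a\|^2\|(\mathbf I+\mathbf K)\mathbf z\|^2-2\langle\mathbf K^T\mathbf e,\mathbf z\rangle .$$

Its minimizer $\|a\|^{-2}\mathbf K^T(\mathbf I+\mathbf T)^{-1}\mathbf e$ has zero sum, and its minimum is $(\psi-1)/\|a\|^2$.

For $\mathbf z$ supported on the spikes, $\mathbf{Kz}$ meets the support of $\mathbf h$ only at the pixels $P+(i\ell,0)$ that occur in the definition of $\mathbf h_0$. Thus

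$$\langle\mathbf h,\mathbf{Kz}\rangle=\frac18\sum_{i,\pm}\ \sum_{P\text{ a spike of }\xi_{i,\pm}}\pm\,y_i\omega_Pz_P .$$

As a function of the amplitudes $\omega_Pz_P$, the spike part is strictly convex and invariant under exchanging the two polarities. Its minimizer therefore has the form $z_{(v,\omega)}=s\omega\xi_v$, and has zero sum. By Lemma 9(a), the value at such an image is

$$2\kappa s^2\Big[(1+2\|\mathbf y\|^2)\boldsymbol\xi^T\mathbf H\boldsymbol\xi-2\langle\mathbf l,\boldsymbol\xi\rangle-2\sum_it_i(\xi_{i,+}-\xi_{i,-})\Big].$$

Rescaling $\boldsymbol\xi$ shows that the minimum is $W(\mathbf y)/(1+2\|\mathbf y\|^2)$, where

$$W(\mathbf y)=2\kappa s^2\big(Q(\mathbf t)-2\|\mathbf t\|^2-c_0\big).$$

Let $\mathbf z^*$ be the sum of the two minimizers. Both $\mathbf z^*$ and $\mathbf h_1+\mathbf K^T\mathbf h$ have zero sum, and the constant image is an eigenvector of $\mathbf A(\mathbf y)^T\mathbf A(\mathbf y)$. So $\nabla\varphi(\mathbf z^*)$ is orthogonal to the constants. Hence $\mathbf z^*$ minimizes $\varphi$ over all of $\mathcal C$ in the TV case too.

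We have $\|\mathbf h_1+\mathbf K^T\mathbf h\|=O(n^{-3/2})$. Since $\varphi(\mathbf z^*)\le0$, the same bound holds for $\|\mathbf z^*\|$ and $\|\nabla\varphi(\mathbf z^*)\|$. Convexity and optimality on $\mathcal C$ give, for every $\mathbf z$,

$$\varphi(\mathbf z)\ge\varphi(\mathbf z^*)-\|\nabla\varphi(\mathbf z^*)\|\operatorname{dist}(\mathbf z,\mathcal C).$$

As $\pm\bar{\mathbf x}\in\mathcal C$, we have $\operatorname{dist}(\mathbf z,\mathcal C)=\operatorname{dist}(\mathbf x,\mathcal C)$. Hence (13) implies $\Phi(\mathbf x)+\varphi(\mathbf z)\ge\varphi(\mathbf z^*)$.

Equality holds at $\mathbf z^*$. Indeed, $\psi\ge1-2\|\mathbf y\|^2$ gives $\bar x_o\ge\beta/2$. So $\bar{\mathbf x}+\mathbf z^*$ vanishes on the background and satisfies $\omega_Px_P\ge0$ at every site, which makes $\Phi$ zero.

Substituting in (15) and using (14), we obtain

$$V(\mathbf y)=c+2\kappa s^2Q(\mathbf t)+R(\mathbf y)+Z(\mathbf y),\tag{18}$$

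where $c=c_1-2\kappa s^2c_0$ and

$$R=\beta'(\psi-1+2\|\mathbf y\|^2)=\beta'\langle\mathbf e,\mathbf T^2(\mathbf I+\mathbf T)^{-1}\mathbf e\rangle,\qquad Z=-\frac{2\|\mathbf y\|^2W}{1+2\|\mathbf y\|^2}.$$

*Step 4. Critical points and optimal value.* The function $R$ is nondecreasing along rays from the origin. It satisfies $R=O(\beta\|\mathbf y\|^4)$ and $\nabla R=O(\beta\|\mathbf y\|^3)$.

The minimizer in (4) has norm $O(\Lambda+\|\mathbf t\|)$. Therefore $W=O((s\Lambda+\|\mathbf y\|)^2)$ and $\nabla W=O(s\Lambda+\|\mathbf y\|)$. It follows that

$$Z=O\big(\|\mathbf y\|^2(s\Lambda+\|\mathbf y\|)^2\big),\qquad\nabla Z=O\big(\|\mathbf y\|(s\Lambda+\|\mathbf y\|)^2\big).$$

If $\|\mathbf t\|\ge4$ and $\|\mathbf y\|\le n^{-2}$, then (18) and Lemma 8(b) give

$$\langle\nabla V,\mathbf y\rangle\ge\Big(\frac1{128\kappa}-O(n^{-4})\Big)\|\mathbf y\|^2\ge\frac{\|\mathbf y\|^2}{256\kappa}.$$

Together with (17), this shows that

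$$\|\nabla V(\mathbf y)\|\ge s/4\qquad\text{whenever }\|\mathbf t\|\ge4.\tag{19}$$

If $\|\mathbf t\|\le4$, we use $(\beta+\Lambda^2)s^2=O(n^{-2}\mu\delta_0)$ to get

$$V=c+2\kappa s^2\big(Q(\mathbf t)+O(n^{-2}\mu\delta_0)\big),\qquad\nabla V=\frac s8\big(\nabla Q(\mathbf t)+O(n^{-2}\mu\delta_0)\big).\tag{20}$$

Set $\varepsilon=n^{-12}s\mu\delta_0$, and let $(\mathbf x,\mathbf y)$ be $\varepsilon$-critical. Monotonicity of $\partial F$ gives

$$2\|\mathbf A(\mathbf y)(\mathbf x-\hat{\mathbf x})\|^2\le\varepsilon\|\mathbf x-\hat{\mathbf x}\|,$$

so both $\mathbf x-\hat{\mathbf x}$ and $\mathbf A(\mathbf y)(\mathbf x-\hat{\mathbf x})$ are $O(\varepsilon)$. By (16),

$$
\begin{aligned}
\partial_{y_i}\Psi(\mathbf x,\mathbf y)-\partial_iV(\mathbf y)={}&2\langle\mathbf A(\mathbf y)(\mathbf x-\hat{\mathbf x}),\mathbf A_i\mathbf x\rangle\\
&+2\langle\mathbf A(\mathbf y)\hat{\mathbf x}-\mathbf b,\mathbf A_i(\mathbf x-\hat{\mathbf x})\rangle=O(n^{11}\varepsilon).
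\end{aligned}
$$

Thus $\|\nabla V(\mathbf y)\|=O(s\mu\delta_0/n)$. By (19) and (20), $\|\mathbf t\|<4$ and $\|\nabla Q(\mathbf t)\|\le\mu\delta_0/2$. Lemma 8(c) now proves (ii).

Finally, put $C=2\kappa s^2\delta_0$. The function $\Psi$ is coercive, and a global minimizer is critical. Lemma 8(c) and (20) therefore give $\Psi^*\ge c+C(f^*-2\mu)$. Lemma 8(a) and (20) give $\Psi^*\le c+C(f^*+\mu)$. This proves (i). $\square$

**4.5. Hardness of RSTLS.** We can now prove the main result.

**THEOREM 11** (hardness with a fixed PSF). *Let $a^0$ be a PSF with a zero-free transfer function, and let $\epsilon_0>0$. There are PSFs $a,a^1,a^2$, with $a\ge a^0$ and $\|a-a^0\|_1\le\epsilon_0$, such that $\|\mathbf A(\mathbf y)^{-1}\|$ is bounded uniformly in $N$ and $\mathbf y$, and the following hold for Example 2 with either choice in (11).*

(i) *For $p=1$, it is NP-hard to decide, given rational $\mathbf b$ and $v$, whether $\Psi^*\le v$. Unless $\mathrm P=\mathrm{NP}$, a point of value at most $(1+\varepsilon)\Psi^*$ cannot be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

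(ii) *For $p=2$, it is CLS-hard to compute an $\varepsilon$-critical point, given rational $\mathbf b$ and $\varepsilon>0$ in binary.*

*Proof.* Take $a$ from Lemma 9, and let $a^1,a^2$ be the kernels of the matrices $\mathbf A_i$ in (10). They do not depend on $N$. Part (ii) follows from Theorem 7 and Proposition 10(ii).

For (i) we use a standard encoding of bits by an iterated tent-type map (cf. [15]). Given a 3-CNF formula in $m$ variables, let $r_1\in[0,1]$ be the input, and define

$$r_{k+1}=\operatorname{clip}(3r_k)-\operatorname{clip}(3r_k-2)\in[0,1].$$

Give the $k$th positive and negative literals the values $\operatorname{clip}(6r_k-3)$ and $\operatorname{clip}(3-6r_k)$. At most one of these is nonzero. The *deficit* of a clause is the clip of one minus the sum of its literal values. Let $f$ be the clip of the sum of the deficits. Clipped sums of nonnegative terms can be accumulated two at a time, so $f$ is computed by a circuit of polynomial size.

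Suppose that the formula has a satisfying assignment. Starting from $r_{m+1}=0$, set $r_k=1-r_{k+1}/3$ if the $k$th variable is true, and $r_k=r_{k+1}/3$ otherwise. These numbers satisfy the recursion, and every true literal has value $1$. Thus $f^*=0$.

Suppose instead that the formula is unsatisfiable. For any input, declare the $k$th variable true exactly when $r_k>1/2$. Some clause is violated, and all its literals have value $0$. Thus $f^*=1$.

Proposition 10(i) with $\mu=1/8$ gives $\Psi^*\le c+C/4$ in the first case and $\Psi^*\ge c+3C/4$ in the second. Take $v=c+C/2$. Since $c$ and $C$ have polynomial bit size, a relative error $\varepsilon$ with polynomially bounded $\log(1/\varepsilon)$ also distinguishes the two cases. $\square$

*Remark 12.* Both parts extend to larger $p$ by adding zero structure matrices. Taking $a^0$ to be the unit impulse gives a nonnegative hard PSF for which the condition number of $\mathbf A$ is arbitrarily close to $1$.

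On all these instances $\Psi$ is coercive and semialgebraic, so SPA converges by [4, Theorem 13]. Nevertheless, unless all of CLS is solvable in polynomial time, no method with polynomial time iterations can always reach an $\varepsilon$-critical point for $p=2$ within $\operatorname{poly}(S,\log(1/\varepsilon))$ iterations.

## Appendix A. Algorithmic tools

The first result is a standard consequence of cylindrical algebraic decomposition [6]; see also [1, Chapter 11]. Polynomials have rational coefficients and are given in dense form.

**THEOREM 13.** *For a fixed number of variables, the following tasks take polynomial time.*

(i) *Given finitely many nonzero polynomials, compute rational points realizing every realizable pattern of strict signs.*

(ii) *Eliminate the quantifiers from a first-order formula over the reals. In particular, consider the infimum of a nonnegative rational function over a nonempty set given by polynomial inequalities. It can be compared with any given rational. If it is positive, a positive rational lower bound of polynomial bit size can be computed.*

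The last assertion holds because the infimum is a root of one of the univariate polynomials produced by the elimination.

**THEOREM 14** (see [12]). *A feasible convex quadratic program with rational data that is bounded below has a rational minimizer, which can be computed in polynomial time.*
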